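# Distance Optimal Formation Control on Graphs in Congestion plus Dilation Time

Claude

*Autonomous unpublished manuscript*

*Abstract*— Indistinguishable agents on a connected graph with unit edges must move, without collisions, from $n$ initial vertices to a disjoint set of $n$ goal vertices. Yu and LaValle showed that the least total distance can be attained within $n+\ell-1$ steps, where $\ell$ is the largest distance between an initial and a goal vertex. We improve this guarantee to $c+d-1$. Here $c\le n$ is the largest number of paths through one vertex, and $d\le\ell$ the length of a longest path, in any distance optimal path set. The bound is tight for all $n\ge c\ge1$ and $d\ge2$. For the best path set, it is within a factor of two of the fastest distance optimal solution on every instance. On rectangular grids without holes, in any dimension, and on Cayley graphs of finite abelian groups, we show that $d$ steps suffice, whatever the number of agents.

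## I. INTRODUCTION

We study how quickly $n$ indistinguishable agents on a connected graph can take a goal formation when their total travel distance must be minimal. In each step an agent waits or crosses one edge. Two agents may neither share a vertex nor swap along an edge, and the initial and goal vertex sets are disjoint. The main theorem of Yu and LaValle [1, Theorem 8] gives a distance optimal solution with convergence time at most $n+\ell-1$. That bound charges one step for every agent, even if few agents ever come near each other. We prove two stronger results.

1. **On every connected graph**, a set of paths from the initial to the goal vertices with vertex congestion $c$ and longest path length $d$ yields a solution with convergence time at most $c+d-1$ and no greater total distance (Theorems 6 and 7). Distance optimal path sets have $c\le n$ and $d\le\ell$, so this contains the theorem of [1]. It is strictly better unless all $n$ paths share a vertex.
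2. **On products of paths and cycles, and on Cayley graphs of finite abelian groups**, the same holds with convergence time at most $d$ (Theorem 11). Thus distance optimality is attainable within $\ell$ steps, and the least possible convergence time equals the bottleneck assignment distance.

As in [1], the solutions may reassign goals and reroute the given paths.

The bound $n+\ell-1$ was extended to distributed scheduling in [3]. Time optimal solutions can be computed by network flow [2], but this does not say how long they take. Other known guarantees include $n\cdot\mathrm{diam}(G)$ for the TSWAP algorithm [4], and $V-n$ for distance optimal solutions on trees with $V$ vertices [5]. The tree bound neither implies our first result nor follows from it. On grids without holes, convergence time linear in the side lengths [6], and in the plane within a constant factor of the bottleneck distance [7], was known without a guarantee of distance optimality. Our second result makes that factor one and controls the total distance as well.

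For packets that may wait in buffers, Leighton, Maggs, and Rao [8] gave schedules of length $O(\text{congestion}+\text{dilation})$. For labeled packets the constant cannot be taken to be one [9]. Our agents are unlabeled, but they have no buffers: an agent blocks its initial vertex until it leaves, and its goal vertex once it has arrived. Such blocking can matter greatly; staying at goals makes the sum of arrival times NP-hard to minimize [10].

Our general proof starts from the temporally repeated flows of Ford and Fulkerson [11], which would suffice if there were no blocking. It also uses the familiar device of passing an occupied vertex by pushing its occupant forward [12]. The new step is to choose when each initial and goal vertex is treated as occupied, by a fixed point argument in the manner of Nash [13]. Our grid proof applies a theorem of Plünnecke from additive combinatorics [14], [15]. A related linkage statement, for two levels of the hypercube, is due to Lehman and Ron [16].

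Section II states the problem and gives an example. Section III reduces scheduling to a fractional problem. Section IV treats arbitrary graphs, and Section V treats grids without holes. Section VI discusses computation, and Section VII lists open problems.

## II. MODELING THE PROBLEM

### A. Solutions and Path Sets

Let $G=(V,E)$ be a finite, connected, simple graph; $V$ and $E$ also denote cardinalities. Let $X_I,X_G\subseteq V$ be disjoint sets of $n\ge1$ *initial* and *goal* vertices, and put
$$\ell=\max_{s\in X_I,\ g\in X_G} dist(s,g).$$
*Step* $t$ leads from time $t-1$ to time $t$.

**Problem 1 (Formation Control [1])** *Find an integer $T$ and maps $p_1,\dots,p_n:\{0,\dots,T\}\to V$ with $\{p_i(0)\}=X_I$ and $\{p_i(T)\}=X_G$, such that in each step each $p_i$ stays or crosses an edge, no two maps take the same value at the same time, and no two cross an edge in opposite directions in the same step.*

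We call $T$ the *convergence time* of the solution, and the number of edge crossings its *total distance*.

A *path set* $Q$ consists of $n$ simple paths whose first vertices (*heads*) form $X_I$ and whose last vertices (*tails*) form $X_G$. Write $len(Q)=\sum_{q\in Q}len(q)$. The *load* of a vertex is the number of paths containing it, endpoints included. The *congestion* $c(Q)$ is the largest load, and the *dilation* $d(Q)$ is the largest $len(q)$.

Deleting waits and closed subwalks from a solution leaves a path set. So no solution has total distance below $\min_Q len(Q)$. A path set or solution attaining this value is *distance optimal*. Its paths are shortest paths, so a distance optimal $Q$ has $d(Q)\le\ell$. For the same reason, no agent in a distance optimal solution leaves its own goal after reaching it, which is the convention of [1].

### B. A Motivating Example

Consider a floor with pillars: the grid $\{0,\dots,w-1\}^2$, with $w$ odd, from which the vertices with two odd coordinates have been removed. Call a vertex with two even coordinates a crossing. Every edge meets a crossing. Hence any two vertices are joined by a shortest path made of at most one edge to a crossing, a horizontal segment, a vertical segment, and at most one further edge.

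Choose a distance optimal path set of this form. If a path contains $v$, then its head is within one row of $v$ or its tail is within one column of $v$. So $c\le6w$, and also $d\le2w$. Theorem 7 therefore gives a distance optimal solution in fewer than $8w$ steps for any pair of formations. In comparison, $n+\ell-1$ can exceed $3w^2/8$.

## III. ROUNDING FRACTIONAL SCHEDULES

Suppose that numbers $f_t(u,v)\ge0$ are given for $1\le t\le T$ and all ordered pairs of adjacent vertices. Define
$$out_t(v)=\sum_u f_t(v,u),\qquad in_t(v)=\sum_u f_t(u,v),$$
$$x_t(v)=\mathbf 1_{X_I}(v)+\sum_{\tau=1}^{t}\big(in_\tau(v)-out_\tau(v)\big).$$
We call $f$ a *fractional schedule* with horizon $T$ if $x_T=\mathbf 1_{X_G}$ and
$$out_t(v)\le x_{t-1}(v),\qquad x_t(v)\le1\qquad(v\in V,\ 1\le t\le T).\tag{1}$$
Its *cost* is the sum of all $f_t(u,v)$.

The *time-expanded network* $N_T$ has nodes $(v,t)$, for $0\le t\le T$, each of capacity one. It has a wait arc $(v,t-1)\to(v,t)$ of cost zero for each $v$, and a move arc $(u,t-1)\to(v,t)$ of cost one for each adjacent pair $u,v$. The nodes of $X_I\times\{0\}$ have unit supply, and those of $X_G\times\{T\}$ have unit demand. The following lemma is a version of the flow reduction in [2].

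**Lemma 2** *A fractional schedule with horizon $T$ and cost $W$ yields a solution of Problem 1 with convergence time $T$ and total distance at most $W$.*

PROOF. Put $f$ on the move arcs, and put $x_{t-1}(v)-out_t(v)\ge0$ on the wait arc into $(v,t)$. This is a flow of cost $W$ that meets the supplies and demands and sends $x_t(v)\le1$ through $(v,t)$. By flow integrality, $N_T$ has an integral minimum cost flow, and its cost is at most $W$. That flow consists of $n$ node-disjoint paths, which we take as $p_1,\dots,p_n$.

If two of them swapped along an edge, replacing the two move arcs by two wait arcs would give a feasible flow of smaller cost. So there are no swaps. □

## IV. SCHEDULING PATHS ON ARBITRARY GRAPHS

Fix a path set $Q$ and an integer $T\ge d(Q)$. For $q\in Q$, let
$$m_q=T+1-len(q)\ge1.$$
We will send $m_q$ portions of size $1/m_q$ along $q$. A portion cannot rest on an initial vertex that is still full, or on a goal vertex that is already full. It can instead pass such a vertex in no time, because an equal amount already on the vertex can leave as the portion enters. We first prescribe when vertices are passed in this way, and then make the prescription consistent with the motion it produces.

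A *timetable* $\theta$ assigns a number $\theta_s\in\{1,\dots,T\}$ to each $s\in X_I$ and a number $\theta_g\in\{0,\dots,T-1\}$ to each $g\in X_G$. An initial vertex $s$ is *closed* in the steps $t<\theta_s$. A goal vertex $g$ is *closed* in the steps $t>\theta_g$. In all other cases a vertex is *open*.

**Schedule 3 (Probe Schedule)** *Given $\theta$, treat each $q\in Q$ separately. In every step $t=1,\dots,T$, launch one probe from the head of $q$. In its launch step and in each later step, a probe advances along $q$ to the next interior vertex that is open in that step, or to the tail if there is none. A probe that reaches the tail has arrived and stays there. A probe that is on an interior goal vertex $g$ at time $\theta_g$ is discarded.*

Probes are only an accounting device, and one probe may cross several edges in a step.

**Lemma 4** *For every timetable and every $q\in Q$, the following hold.*

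*(a) Each edge of $q$ is crossed by at most one probe per step, and each interior vertex holds at most one probe at a time.*

*(b) If a probe that is never discarded is on an interior vertex $v$ at time $t<T$, then $v$ is open in steps $t$ and $t+1$.*

*(c) At least $m_q$ probes arrive by time $T$.*

PROOF. A probe can end step $t$ on an interior vertex $v$ only if $v$ is open in step $t$. The vertex can then be closed in step $t+1$ only if it is a goal vertex with $\theta_v=t$, and in that case the probe is discarded. This proves (b). It also shows that a probe beginning a step on an interior vertex begins it on an open one.

For (a), suppose inductively that the probes moving in step $t$, including the new one at the head, start from distinct vertices. No probe advances beyond the starting vertex of the probe ahead of it, since that vertex is open. So the probes cross disjoint sets of edges and end on distinct vertices, none of which is the head.

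For (c), a probe that does not arrive is either discarded on an interior goal vertex or stands on an interior vertex at time $T$. In the second case the vertex is not a goal vertex, since goal vertices are closed in step $T$. Charge the probe to the vertex in question. A goal vertex $g$ is charged only at time $\theta_g$, and any other vertex only at time $T$. By (a), each of the $len(q)-1$ interior vertices is charged at most once. So at least $T-len(q)+1=m_q$ probes arrive. □

We *keep* the first $m_q$ probes that arrive and ignore all others. List the launch steps of the kept probes as $e^q_1<\dots<e^q_{m_q}$ and their arrival steps as $r^q_1<\dots<r^q_{m_q}$. The inequalities are strict by Lemma 4(a). All these numbers are functions of $\theta$.

An initial vertex should open as its own portions leave, and a goal vertex should close as its own portions arrive. These requirements are circular, but they can be met in distribution.

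**Lemma 5** *There is a random timetable such that, for every $t$ and every $q\in Q$ with head $s$ and tail $g$,*
$$(m_q-1)\Pr[\theta_s=t]=\sum_{k=2}^{m_q}\Pr[e_k^q=t],\tag{2}$$
$$(m_q-1)\Pr[\theta_g=t]=\sum_{k=1}^{m_q-1}\Pr[r_k^q=t].\tag{3}$$

PROOF. Let $K$ be the set of families $\mu=(\mu_v)_{v\in X_I\cup X_G}$ in which $\mu_v$ is a probability distribution on the allowed values of $\theta_v$. It is a product of simplices. Given $\mu\in K$, draw the $\theta_v$ independently from the $\mu_v$.

For a path $q$ with head $s$, tail $g$, and $m_q\ge2$, define $\Phi(\mu)_s(t)$ and $\Phi(\mu)_g(t)$ as the right sides of (2) and (3), divided by $m_q-1$. These are probability distributions on the allowed values, since $r^q_{m_q-1}\le T-1$. If $m_q=1$, let $\Phi$ leave $\mu_s$ and $\mu_g$ unchanged; then (2) and (3) read $0=0$.

The map $\Phi:K\to K$ is polynomial and hence continuous. By Brouwer's theorem it has a fixed point, which satisfies (2) and (3). □

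**Theorem 6** *Let $Q$ be a path set, and let $T\ge d(Q)$ be an integer such that*
$$\sum_{q\in Q:\ v\in q}\frac1{T+1-len(q)}\le1\qquad\text{for every }v\in V.\tag{4}$$
*Then Problem 1 has a solution with convergence time $T$ and total distance at most $len(Q)$.*

PROOF. Run Schedule 3 with the random timetable of Lemma 5, and set
$$f_t(u,v)=\sum_{q\in Q}\frac1{m_q}\Pr[\text{a kept probe of $q$ crosses the edge from $u$ to $v$ in step $t$}].$$
Every kept probe crosses every edge of its path once. So, by Lemma 4(a), $f$ has cost $len(Q)$ and $x_T=\mathbf 1_{X_G}$. By Lemma 2, it remains to verify (1).

Fix $v$, and let $Q_v$ be the set of paths that have $v$ as an interior vertex. Define
$$\rho=\sum_{q\in Q_v}\frac1{m_q},\qquad y_t=\sum_{q\in Q_v}\frac1{m_q}\Pr[\text{a kept probe of $q$ is on $v$ at time $t$}].$$
The contribution of $Q_v$ to $x_t(v)$ is $y_t$, and $y_0=y_T=0$. Lemma 4(b) gives
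$$y_t\le\rho\,\Pr[v\text{ is open in steps }t\text{ and }t+1]\qquad(1\le t<T).\tag{5}$$
Let $z_t$ be the contribution of $Q_v$ to $out_t(v)$. If $v$ is open in step $t$, a probe can leave $v$ in that step only if it was on $v$ at time $t-1$. If $v$ is closed, at most one probe of each path leaves it. Hence
$$z_t\le y_{t-1}+\rho\,\Pr[v\text{ is closed in step }t]\qquad(1\le t\le T).\tag{6}$$
There are three cases. In each, the inequality $x_t(v)\le1$ needs checking only for $t<T$.

*Case 1: $v\notin X_I\cup X_G$.* Here $v$ is always open, and $\rho\le1$ by (4). So $x_t(v)=y_t\le1$ and $out_t(v)=z_t\le y_{t-1}=x_{t-1}(v)$.

*Case 2: $v$ is the head of $q$.* Put $m=m_q$, so that $\rho\le(m-1)/m$ by (4). Let
$$a_t=\frac1m\sum_{k=1}^m\Pr[e^q_k>t]$$
be the amount that $q$ has not launched by time $t$. Then $x_t(v)=a_t+y_t$ and $out_t(v)=a_{t-1}-a_t+z_t$. Summing (2) over the relevant steps gives
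$$\rho\Pr[\theta_v>t]\le\frac1m\sum_{k=2}^m\Pr[e_k^q>t]\le a_t,$$
$$\rho\Pr[\theta_v\le t]\le\frac1m\sum_{k=2}^m\Pr[e_k^q\le t]\le1-a_t.$$
The vertex is open in step $t$ exactly when $\theta_v\le t$. So (5) gives $y_t\le1-a_t$, that is, $x_t(v)\le1$. Also (6) gives $z_t\le y_{t-1}+a_t$, so $out_t(v)\le a_{t-1}+y_{t-1}=x_{t-1}(v)$.

*Case 3: $v$ is the tail of $q$.* Again put $m=m_q$, so that $\rho\le(m-1)/m$. Let
$$b_t=\frac1m\sum_{k=1}^m\Pr[r^q_k\le t]$$
be the amount that $q$ has delivered by time $t$. Then $x_t(v)=b_t+y_t$ and $out_t(v)=z_t$. Summing (3) in the same way gives
$$\rho\Pr[\theta_v\le t]\le b_t,\qquad\rho\Pr[\theta_v>t]\le1-b_t\qquad(0\le t\le T).$$
The vertex is open in step $t+1$ exactly when $\theta_v>t$, so (5) gives $y_t\le1-b_t$. It is closed in step $t$ exactly when $\theta_v\le t-1$, so (6) gives $out_t(v)\le y_{t-1}+b_{t-1}=x_{t-1}(v)$. □

The improved convergence time guarantee follows.

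**Theorem 7** *Let $Q$ be a path set with congestion $c$ and dilation $d$, and let $c_q$ be the largest load of a vertex of $q$. Problem 1 has a solution with total distance at most $len(Q)$ and convergence time*
$$\max_{q\in Q}\big(c_q+len(q)-1\big)\le c+d-1.\tag{7}$$
*If $Q$ is distance optimal, then so is the solution, and $c+d-1\le n+\ell-1$.*

*Moreover, for all $n\ge c\ge1$ and $d\ge2$, some instance with $n$ agents has a distance optimal path set with congestion $c$ and dilation $d$, and has no solution with convergence time below $c+d-1$.*

PROOF. Let $T$ be the left side of (7). Then $T\ge d$, and $T+1-len(q)\ge c_q$ for all $q$. At a vertex of load $j\ge1$, the sum in (4) has $j$ terms, each at most $1/j$. So Theorem 6 applies.

For tightness we pad the double star of [1]. Take a path $u_1,\dots,u_{d-1}$. Attach $c$ initial leaves to $u_1$ and $c$ goal leaves to $u_{d-1}$. For each of the other $n-c$ agents, attach a new goal vertex to $u_1$ and a new initial vertex to that goal vertex.

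Every goal leaf is at distance at least $d$ from $X_I$. So $c$ leaf-to-leaf paths together with $n-c$ single edges form a distance optimal path set, with congestion $c$ and dilation $d$. In any solution, the $c$ agents that finish on goal leaves visit $u_{d-1}$ at distinct times, none earlier than $d-1$. One of these times is at least $c+d-2$, and that agent needs one more step. □

When the path set is chosen well, the bound is also close to the truth on every single instance.

**Proposition 8** *Let $T^*$ be the least convergence time of a distance optimal solution. Let $B$ be the minimum of $c(Q)+d(Q)-1$ over distance optimal path sets. Then $T^*\le B\le2T^*-1$.*

PROOF. The first inequality is Theorem 7. For the second, delete the waits from a distance optimal solution with convergence time $T^*$. The resulting path set is distance optimal and has dilation at most $T^*$. Since $X_I\cap X_G=\emptyset$, each vertex is empty at time $0$ or at time $T^*$. It is therefore visited by at most $T^*$ agents, so the congestion is at most $T^*$. □

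## V. SCHEDULING PATHS ON GRIDS WITHOUT HOLES

A *full grid* is a Cartesian product of finitely many finite paths and cycles. This includes rectangular grids of any dimension, tori, and hypercubes. We show that on these graphs the congestion term can be removed.

Let $H$ be a finite directed graph with layers $L_0,\dots,L_h$, in which every arc leads from one layer to the next. It is *commutative* if the following condition holds both in $H$ and in $H$ with all arcs reversed: whenever $x\to y$ and $y\to z_i$ for distinct $z_1,\dots,z_k$, there are distinct $y_1,\dots,y_k$ with $x\to y_i\to z_i$. We use the following known result.

**Theorem 9 (Plünnecke [14]; see [15, Proposition 3.1])** *Let $H$ be commutative. Suppose that every set $Z\subseteq L_0$ reaches at least $|Z|$ nodes of $L_h$ by directed paths. Then $H$ contains $|L_0|$ node-disjoint paths from $L_0$ to $L_h$.*

To control the total distance, we apply this theorem to a subgraph selected by linear programming duality.

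**Lemma 10** *Let $G$ be a connected Cayley graph of a finite abelian group, and let $Q$ be a path set with dilation $d$. Then Problem 1 has a solution with convergence time $d$ and total distance at most $len(Q)$.*

PROOF. Call $(s,g)\in X_I\times X_G$ *admissible* if $dist(s,g)\le d$. The endpoints of $Q$ give a perfect matching of admissible pairs. Let $M$ be such a matching with least total distance $W$, so that $W\le len(Q)$. By duality for the assignment problem, there are numbers $\alpha(s)$ and $\beta(g)$ with
$$\beta(g)-\alpha(s)\le dist(s,g)$$
for all admissible pairs, and with equality on $M$. In particular, $\sum_g\beta(g)-\sum_s\alpha(s)=W$.

A *route* is a directed path in $N_d$ from a node $(s,0)$ with $s\in X_I$ to a node $(g,d)$ with $g\in X_G$. Its endpoints are admissible, so its cost is at least $\beta(g)-\alpha(s)$. Call the route *tight* if equality holds, and let $H$ be the union of all tight routes.

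For $(s,g)\in M$, a shortest path padded with waits is a tight route. Thus the first layer of $H$ is $X_I\times\{0\}$, and each of its subsets reaches at least as many nodes of the last layer.

We claim that every route in $H$ is tight. If two tight routes share a node, exchange their parts after that node. This preserves the sum of their costs and the sum of their lower bounds, so both new routes are tight. Now take any route in $H$. Suppose its first $j$ arcs lie on one tight route. Exchanging with a tight route through its next arc shows that its first $j+1$ arcs lie on one tight route. The claim follows by induction.

Next we show that $H$ is commutative. Each arc adds a generator or zero to the group coordinate, and its cost depends only on this increment. Let $x\to y$ be an arc of $H$ with increment $a$, and let $y\to z_i$ be arcs of $H$ with distinct increments $b_i$. Extend $x\to y\to z_i$ to a route in $H$, which is tight by the claim. Interchanging the increments $a$ and $b_i$ preserves the endpoints and the cost, so it gives another tight route. This route contains $x\to y_i\to z_i$, where $y_i$ is reached from $x$ by the increment $b_i$. The $y_i$ are distinct, as required. The same interchange proves the condition with the arcs reversed.

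Theorem 9 now gives $n$ node-disjoint routes in $H$. They are tight and use each initial and goal vertex once as an endpoint, so their total cost is $W$. Their move arcs form a fractional schedule with horizon $d$, and Lemma 2 completes the proof. □

A rectangular grid is in general not a Cayley graph, because it has a boundary. We remove the boundary by reflection.

**Theorem 11** *Let $G$ be a full grid or a connected Cayley graph of a finite abelian group. Problem 1 has a solution with convergence time at most $T$ and total distance at most $W$ if and only if some bijection $\sigma:X_I\to X_G$ satisfies*
$$\max_s dist(s,\sigma(s))\le T,\qquad\sum_s dist(s,\sigma(s))\le W.$$
*In particular, every distance optimal path set $Q$ yields a distance optimal solution with convergence time at most $d(Q)\le\ell$. The least convergence time over all solutions is $\min_\sigma\max_s dist(s,\sigma(s))$.*

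PROOF. The endpoints of a solution give the required bijection. Conversely, given $\sigma$, choose shortest paths to form a path set $Q$ with $d=d(Q)\le T$ and $len(Q)\le W$. Lemma 10 settles the Cayley case, so let $G$ be a full grid.

Discard factors with one vertex. Replace each path factor on $\{0,\dots,w-1\}$ by the cycle on $\{0,\dots,2w-1\}$, and fold this cycle onto the path by $z\mapsto\min(z,2w-1-z)$. The new product $\widehat G$ is a product of cycles, and hence an abelian Cayley graph. The folds define a map $\varphi:\widehat G\to G$ that sends each edge to an edge or to a single vertex. If there are $j$ path factors, the vertices of $\widehat G$ split into $R=2^j$ mirror copies of $G$, each mapped isomorphically onto $G$ by $\varphi$.

Place a copy of $X_I$, $X_G$, and $Q$ in each mirror copy. Lemma 10 gives a solution on $\widehat G$, for these $Rn$ agents, with convergence time $d$ and total distance at most $R\cdot len(Q)$.

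For adjacent $u,v$ in $G$, let $f_t(u,v)$ be $1/R$ times the number of agents that move from $\varphi^{-1}(u)$ to $\varphi^{-1}(v)$ in step $t$. Then $x_t(v)$ is $1/R$ times the number of agents in $\varphi^{-1}(v)$ at time $t$. This set has $R$ vertices, so $x_t(v)\le1$. Only agents in the set can leave it, so $out_t(v)\le x_{t-1}(v)$. Finally, $x_d=\mathbf 1_{X_G}$. Thus $f$ is a fractional schedule on $G$ with cost at most $len(Q)$, and Lemma 2 applies. □

Theorem 11 does not extend to arbitrary grids with holes. Join two $w\times w$ rooms through a single door vertex, and let the rooms be $X_I$ and $X_G$. Then $\ell<4w$, but all $w^2$ agents must occupy the door at distinct times.

## VI. COMPUTATIONAL COMPLEXITY

The fixed point of Lemma 5 never has to be computed. It only certifies that the flow problem in line 3 below is feasible.

**Algorithm 1** SCHEDULEWITHSHORTHORIZON

**Input:** $G,X_I,X_G$
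**Output:** a distance optimal solution of Problem 1

1. Find an integral minimum cost flow in $G$, with unit edge costs, unit supplies on $X_I$, and unit demands on $X_G$. Decompose it into a path set $Q$.
2. Set $T=c(Q)+d(Q)-1$. If $G$ is given as one of the graphs of Theorem 11, set $T=d(Q)$ instead.
3. Find an integral minimum cost flow in $N_T$ and return its $n$ paths.

In line 1, every edge has capacity $n$ in both directions. The optimal flow is acyclic, and it decomposes into a distance optimal path set in time $O(E+n\,d(Q))$. Theorems 7 and 11, with the proof of Lemma 2, show that the output is a distance optimal solution with convergence time $T$.

The network $N_T$ has $O(TE)$ arcs. Minimum cost flow on $m$ arcs with polynomially bounded integer data can be solved deterministically in time $m^{1+o(1)}$ [17]. Algorithm 1 therefore runs in time $(TE)^{1+o(1)}$. The flow computations are standard; what our results add is the guarantee that this horizon suffices.

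## VII. CONCLUSION AND OPEN PROBLEMS

The number of agents in the convergence time guarantee of [1] can be replaced by the congestion of any distance optimal path set, and $\ell$ by its dilation, with no loss in the constants. On full grids and abelian Cayley graphs, avoiding collisions costs neither time nor distance beyond what the assignment problem already requires.

We leave two questions open. Our schedules come from a centralized flow computation, and we do not know whether a local rule, such as the one in [3], can attain $c+d-1$. It would also be useful to characterize the graphs on which the conclusion of Theorem 11 holds.
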